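# THE BEST POSSIBLE SMOOTHNESS OF MERIT FUNCTIONS GENERATED BY A CLASS OF GENERALIZED COMPLEMENTARITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the complementarity functions $\phi_{\theta p}(x,y)=(\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p)^{1/p}-x-y$, where $0<\theta\le1$ and $p>1$. We ask how smooth a merit function $h\circ\phi_{\theta p}$ can be when the usual squared norm is replaced by an arbitrary nonnegative function $h$ that vanishes exactly at zero. On a second-order cone, a continuously differentiable one exists for every $p$. On positive semidefinite matrices of order at least four, one exists if and only if $p<6$. In order three, the threshold is $6$ for $\theta=1$ and $9$ for $\theta<1$. Except in this last case, we also determine which Hölder classes of order at least one can be reached on nonpolyhedral cones of these two types. The trace of a large even power of $\phi_{\theta p}$ gives all the positive results.

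**Key words:** *second-order cone, semidefinite cone, complementarity function, merit function, smoothness*

**Mathematics Subject Classification:** *90C33, 26B35, 15A16*

## 1 Introduction

Conic complementarity problems contain the optimality conditions of second-order cone and semidefinite programs, and they are often solved by unconstrained minimization [3, 14]. Let $\mathcal K\subset V$ be either the second-order cone $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$ or the positive semidefinite cone $\mathcal S^m_+$ in the space $\mathcal S^m$ of real symmetric matrices. Given $F:V\to V$, the problem is to find $x$ such that
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$
Hu, Huang and Lu [5] introduced the complementarity functions
$$\phi_{\theta p}(x,y):=\big(\theta(|x|^p+|y|^p)+(1-\theta)|x+y|^p\big)^{1/p}-x-y,\tag{1.2}$$
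in which absolute values and powers act on spectral values. Throughout, $\theta\in(0,1]$ and $p>1$. The case $\theta=1$ is the generalized Fischer–Burmeister (FB) function, and the case $p=2$ belongs to the family of Kanzow and Kleinmichel [6].

**Definition 1.1.** An *outer function* is any $h:V\to[0,\infty)$ such that $h(w)=0$ if and only if $w=0$. We call $\psi=h\circ\phi_{\theta p}$ a *merit function generated by* $\phi_{\theta p}$.

For every such $\psi$, the solutions of (1.1) are the zeros of $\psi(x,F(x))$. The closest earlier results concern $h(w)=\frac12\|w\|^2$. For the FB function, see [14, 3] for differentiability and [11, 2] for Lipschitz continuity of the gradient. Pan and Chen [9] extended these results to the Kanzow–Kleinmichel family on symmetric cones. On $\mathcal K^n$, continuous differentiability was proved in [5] for $\theta<1$ and $1<p<2$, and by Pan, Kum, Lim and Chen [10] for $\theta=1$ and $1<p<4$.

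In this paper, we determine how far these results can be improved by any choice of $h$. For $\alpha\ge1$, let $c^\alpha$ be the class of $C^{\lfloor\alpha\rfloor}$ functions whose derivatives of order $\lfloor\alpha\rfloor$ have modulus of continuity $o(r^{\alpha-\lfloor\alpha\rfloor})$ on compact sets. Thus $c^k=C^k$ for integers $k$. Put $\bar p:=\infty$ if $p$ is an even integer, and $\bar p:=p$ otherwise. Our main result, Theorem 5.8, gives the following necessary and sufficient conditions.

| Cone | Weight | Some $h\circ\phi_{\theta p}$ is $C^1$ | Some $h\circ\phi_{\theta p}$ is $c^\alpha$ $(\alpha\ge1)$ |
|---|---|---|---|
| $\mathcal K^n$, $n\ge3$ | $\theta\le1$ | all $p>1$ | $\alpha<\min\{\bar p,2+2/p\}$ |
| $\mathcal S^3_+$ | $\theta<1$ | $p<9$ | not determined here |
| $\mathcal S^3_+$ | $\theta=1$ | $p<6$ | $\alpha<\min\{\bar p,6/p\}$ |
| $\mathcal S^m_+$, $m\ge4$ | $\theta\le1$ | $p<6$ | $\alpha<\min\{\bar p,6/p\}$ |

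**Remark 1.2.** (i) On second-order cones, a change of outer function removes the restrictions on $p$ in [5, 10], and it gives a $C^2$ merit function for every $p\ge2$. No outer function gives $C^3$ when $n\ge3$. In contrast, for scalars and even $p$, the function $\phi_{\theta p}^{2k}$ is $C^{2k-1}$ for every $k\ge1$.

(ii) The term $(1-\theta)|x+y|^p$ added in [5] does not change the zeros of (1.2). Nevertheless, however small its weight, it raises the threshold on $\mathcal S^3_+$ from $6$ to $9$. The gain disappears in order four.

(iii) The negative results concern $\psi$ as a function of $(x,y)$, and they assume no continuity, convexity or symmetry of $h$. They do not apply to merit functions that do not factor through (1.2).

Section 2 collects some tools. Section 3 gives eigenvector estimates, which are used in Section 4 to construct smooth merit functions. Section 5 proves that no outer function does better. Section 6 concludes the paper.

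## 2 Preliminaries

We work with matrices throughout. For $n\ge3$, choose symmetric anticommuting matrices $J_1,\dots,J_{n-1}$ with $J_i^2=I$, and identify $x\in\mathbb R^n$ with $x_1I+\sum_i(x_2)_iJ_i$. This matrix has the eigenvalues $x_1\pm\|x_2\|$, with equal multiplicities, and the identification respects spectral functions. It identifies $\mathcal K^3$ with $\mathcal S^2_+$. Second-order cones of smaller dimension are obtained by restriction.

For a pair $(X,Y)$, we write
$$Z=X+Y,\qquad(B_1,B_2,B_3)=(X,Y,-Z),\qquad(\theta_1,\theta_2,\theta_3)=(\theta,\theta,1-\theta),$$
$$S=\sum_i\theta_i|B_i|^p,\qquad T=S^{1/p},\qquad\phi=\phi_{\theta p}(X,Y)=T-Z.$$
The map $\phi$ is positively homogeneous and commutes with orthogonal conjugation. Its scalar version is denoted by $\varphi$. Matrix norms are operator norms. We write $u\lesssim v$ for $u\le Cv$, where $C$ depends only on the fixed data and on the bounded set under consideration. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

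Besides standard eigenvalue perturbation theory [1], we use the following classical facts. Here $g^{[1]}$ denotes the first divided difference of $g$.

**(F1)** If $g\in C^1$, then $B\mapsto g(B)$ is $C^1$, and in an eigenbasis of $B$ its derivative is $H\mapsto(g^{[1]}(\lambda_i,\lambda_j)H_{ij})$. If $g\in C^\infty$, then this map is $C^\infty$ and $\|D^kg(B)\|\le C_{k,m}\max_{|\xi|\le\|B\|}|g^{(k)}(\xi)|$. See [1, 4].

**(F2)** Let $f$ be continuous on an open set, and let $k>\beta>1$ with $k$ an integer. If the $k$th differences of $f$ with step $d$ are $O(\|d\|^\beta)$ locally uniformly, then $f\in c^\alpha$ for $1\le\alpha<\beta$. See [7, 13].

The class $c^\alpha$ is closed under composition. The Taylor remainder of a $c^\alpha$ function is $o(\|d\|^\alpha)$, locally uniformly.

**Lemma 2.1.** *Let $f$ be continuous on an open set and let $\beta>1$. Suppose that on each ball of small radius $\eta$ there is a $C^\infty$ function $\tilde f$ with*
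$$|f-\tilde f|\le C\eta^\beta,\qquad\|D^k\tilde f\|\le C_k\eta^{-k}\quad(k\ge1),$$
*where the constants are locally uniform in the center. Then $f\in c^\alpha$ for $1\le\alpha<\beta$.*

*Proof.* Fix $\varepsilon>0$ and $k>\beta+\beta/\varepsilon$. For $\|d\|=\eta^{1+\varepsilon}$, the $k$th difference of $f$ is $O(\eta^\beta+\eta^{k\varepsilon})=O(\|d\|^{\beta/(1+\varepsilon)})$. Apply (F2) and let $\varepsilon\to0$. □

If $Bv=sv$, then $(g(A)-g(B))v=g^{[1]}(A,s)(A-B)v$. Hence
$$\|(g(A)-g(B))v\|\le\max_{\lambda\in\operatorname{spec}A}|g^{[1]}(\lambda,s)|\;\|(A-B)v\|.\tag{2.1}$$
For $g(s)=s^{1/p}$, $A\succeq0$ and $s>0$, the maximum is at most $s^{1/p-1}$.

For completeness, we recall why $\phi$ is a complementarity function for matrices; compare [5, 10] and McCarthy's inequality [8].

**Proposition 2.2.** *$\phi(X,Y)=0$ if and only if $X\succeq0$, $Y\succeq0$ and $XY=0$.*

*Proof.* Sufficiency follows by simultaneous diagonalization. If $\phi=0$, then $Z\succeq0$ and $Z^p=|X|^p+|Y|^p$. Operator monotonicity of the $p$th root gives $X\preceq|X|\preceq Z$. Thus $Y\succeq0$, and likewise $X\succeq0$. Put $G=[X^{1/2}\ Y^{1/2}]$. The strictly convex function $\operatorname{tr}|\cdot|^p$ has the same value at $G^TG$ and at $X\oplus Y$. The latter is the midpoint of $G^TG$ and an orthogonal conjugate of it. Hence $X^{1/2}Y^{1/2}=0$. □

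## 3 Estimates for the Complementarity Function

Let $N:=\lceil p\rceil+1$. For a unit eigenvector $v$ of $T$ with eigenvalue $t$, put
$$\omega(v):=\|\phi^Nv\|.$$
Since $v^TSv=t^p$, Jensen's inequality gives
$$\big\||B_i|^rv\big\|\lesssim t^r\qquad(0<r\le p/2,\ \theta_i>0).\tag{3.1}$$
On bounded sets, it follows that
$$\omega(v)\lesssim\|\phi v\|\lesssim t^{\min\{1,p/2\}}.\tag{3.2}$$
The next two lemmas improve this estimate in low rank.

**Lemma 3.1.** *Consider the second-order cone with $p\ge2$. Suppose that two of the $B_i$ have positive weight and norm at least $b>0$. Then $\omega(v)\lesssim t^{p/2}b^{1-p/2}$ on bounded sets.*

*Proof.* Put $r=t^{p/2}b^{1-p/2}$. Let $B$ be one of the two matrices, with eigenvalues $\lambda,\mu$ and $|\lambda|=\|B\|$. By (3.1),
$$\|(B-\mu I)v\|\le2|\lambda|^{1-p/2}\big\||B|^{p/2}v\big\|\lesssim r.$$
Since $\sum B_i=0$, the vector $Zv$ is within $O(r)$ of $\mathbb Rv$. Thus $\phi v=\nu v+O(r)$, where $\nu=v^T\phi v=O(t)$. Iterating gives $\phi^Nv=\nu^Nv+O(r)=O(r)$. □

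A dot will denote the derivative in a unit direction in the space of pairs. For $p>2$, we have $S=AA^T$ with the $C^1$ block row $A=[\sqrt{\theta_i}|B_i|^{p/2}]_{i=1}^3$. For unit eigenvectors $v_i,v_j$ of $T$ with eigenvalues $t_i\ge t_j$, this gives
$$|v_i^T\dot Sv_j|\lesssim t_i^{p/2}.\tag{3.3}$$

**Lemma 3.2.** *Let $m=3$, $\theta<1$, $p\ge6$ and $s=\min\{3,p/2-1\}$. Suppose that $\max_i\|B_i\|=1$. Let $T$ have eigenvalues $t_1\ge t_2\ge t_3>0$ and orthonormal eigenvectors $v_1,v_2,v_3$. Then*

(i) *$\|\phi^{N-1}v_j\|\lesssim t_2^{p/2}$ for $j=2,3$;*

(ii) *$\omega(v_3)^2\,|v_3^T\dot Sv_3|\lesssim t_3^{\,p/2+2+s/2}$.*

*Proof.* Note that $t_1\asymp1$. Relabel the $B_i$ and their weights so that $\|B_1\|=1$ and $\|B_2\|\ge1/2$. For $i=1,2$, write $B_i=\lambda_iu_iu_i^T+R_i$, where $\|u_i\|=1$, $|\lambda_i|=\|B_i\|$ and $R_iu_i=0$.

**Part I** We prove (i). Put $\Pi=I-v_1v_1^T$. By (3.1), $\|\Pi u_i\|\lesssim t_2^{p/2}$, so $v_1=\pm u_i+O(t_2^{p/2})$. Hence $\|\Pi B_iv_1\|\lesssim t_2^{p/2}$ for $i=1,2$, and therefore also for $i=3$. It follows that $\phi\Pi=\Pi\phi\Pi+O(t_2^{p/2})$. Also $\|\phi\Pi\|\lesssim t_2$ by (3.2). Induction gives $\|\phi^k\Pi\|\lesssim t_2^k+t_2^{p/2}$, which proves (i).

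**Part II** We prove (ii) in three steps. Write $v=v_3$, $t=t_3$, $\sigma=t^{p/2}$ and $b_i=B_iv-(v^TB_iv)v$. Then $\sum b_i=0$, and (3.1) gives $\|b_i\|\lesssim t$ and $\|B_ib_i\|\lesssim t^2$. Expanding $B_3b_3$, we obtain
$$B_1b_2+B_2b_1=O(t^2).\tag{3.4}$$
Thus every $B_ib_j$ is $O(\rho)$, where $\rho:=t^2+\|B_1b_2\|$.

**Step 1** We show that $\omega(v)\lesssim\rho$. We have $\phi v=(v^T\phi v)v-z$, with $z=\pm b_j$ for some $j$. The first term contributes $O(t^2)$ to $\phi^Nv$.

If $z\ne0$, put $r=\rho/\|z\|\gtrsim t$. Every $B_i$ is $O(r)$ on the plane spanned by the orthogonal vectors $v,z$. So the quadratic form of $S$ is $O(r^2)$ on the unit vectors of this plane. This implies $t_2^{p/2}\lesssim r$, by the min-max principle, and $|v_1^Tz|\lesssim r\|z\|$. By (i), $\|\phi^{N-1}z\|\lesssim r\|z\|=\rho$.

**Step 2** We estimate $\rho$. Let $\varepsilon$ be the sine of the angle between $u_1$ and $u_2$, and let $\nu=\max\{t,\|R_1\|,\|R_2\|\}$. We claim that
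$$\min\{\|b_1\|,\|b_2\|\}\lesssim t(t/\nu)^s.$$
This is clear if $\nu=t$. If $\nu=\|R_i\|$, then two of the three eigenvalues of $B_i$ have modulus at least $\nu$. Let $\mu$ be its eigenvalue of least modulus. Then $\|b_i\|\le\|(B_i-\mu I)v\|\lesssim\nu^{1-p/2}\sigma$, which proves the claim.

Since $B_1=(\lambda_1/\lambda_2)B_2+O(\varepsilon+\nu)$, the claim and (3.4) give
$$\rho\lesssim t^2+(\varepsilon+\nu)t(t/\nu)^s\lesssim t^2+\varepsilon t(t/\nu)^s.$$
If $\varepsilon t(t/\nu)^s\le t^2$, then (ii) follows from Step 1 and (3.3). We may therefore assume that
$$\varepsilon\ge\nu,\qquad\rho\lesssim\varepsilon t(t/\nu)^s.\tag{3.5}$$
For arbitrary vectors $a_1,a_2$, the definition of $\varepsilon$ yields
$$\varepsilon\big(|u_1^Ta_1|+|u_2^Ta_2|\big)\lesssim\|B_1a_1+B_2a_2\|+\|R_1a_1\|+\|R_2a_2\|.\tag{3.6}$$
Taking $(a_1,a_2)=(b_2,b_1)$ gives $\rho\lesssim\nu t/\varepsilon$. Together with (3.5), this shows that
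$$\rho^2\varepsilon\lesssim(\nu t/\varepsilon)^{3/2}\big(\varepsilon t(t/\nu)^s\big)^{1/2}\varepsilon=t^{2+s/2}\nu^{(3-s)/2}\lesssim t^{2+s/2}.\tag{3.7}$$

**Step 3** It remains to prove $|v^T\dot Sv|\lesssim\sigma\varepsilon$. For $g=|\cdot|^p$ and $|\mu|\le|\lambda|$, scaling to $|\lambda|=1$ shows that
$$g^{[1]}(\lambda,\mu)=\lambda|\lambda|^{p-2}+\mu|\mu|^{p-2}+O(|\lambda|^{p-2}|\mu|).$$
Put $k_i=\theta_iB_i|B_i|^{p-2}v$ and $d_i=k_i-k_3$. By (F1), (3.1) and $\sum\dot B_i=0$,
$$v^T\dot Sv=2d_1^T\dot B_1v+2d_2^T\dot B_2v+O(\sigma t).$$
For $i=1,2$ and all $j$, we have $\|(I-u_iu_i^T)B_j\|\lesssim\varepsilon$ and $\||B_j|^{p-2}v\|\lesssim\sigma$. So the component of $d_i$ orthogonal to $u_i$ is $O(\varepsilon\sigma)$, and $R_id_i=O(\nu\varepsilon\sigma)$.

Moreover, $B_1d_1+B_2d_2=Sv=\sigma^2v$. By (3.6) and $\sigma\lesssim t^2\le\varepsilon^2$,
$$|u_i^Td_i|\lesssim\sigma^2/\varepsilon+\nu\sigma\lesssim\varepsilon\sigma.$$
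Thus $\|d_i\|\lesssim\varepsilon\sigma$, as required. Step 1 and (3.7) now give (ii). □

## 4 Smoothness of Merit Function $\psi_M$

With $M:=10N^2$, we define
$$\psi_M(X,Y):=\operatorname{tr}\phi(X,Y)^M.\tag{4.1}$$
Since $M$ is even, this is a merit function generated by $\phi$. It is homogeneous of degree $M>3$, so membership in $c^\alpha$ for $\alpha<3$ need only be checked away from the origin.

Fix an even $C^\infty$ function $\gamma:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Let
$$0<\eta\le\tau\le\eta^{\min\{1,2/p\}}\le1.$$
Put $a_\eta(\xi)=\xi^{p/2}$ if $p$ is an even integer, and $a_\eta(\xi)=|\xi|^{p/2}\gamma(\xi/\eta)$ otherwise. Define
$$A_\eta=[\sqrt{\theta_i}\,a_\eta(B_i)]_{i=1}^3,\qquad S_\eta=A_\eta A_\eta^T,\qquad f_\tau(s)=s^{1/p}\gamma(s/\tau^p),$$
where $f_\tau(s)=0$ for $s\le0$, and let $\psi_{\eta\tau}=\operatorname{tr}(f_\tau(S_\eta)-Z)^M$. This is a $C^\infty$ function. For $k\ge1$ and $s,s'\ge0$, we have
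$$|a_\eta^{(k)}(\xi)|\lesssim\max\{|\xi|,\eta\}^{p/2-k},\qquad|f_\tau^{[1]}(s',s)|\lesssim\max\{s,\tau^p\}^{1/p-1}.\tag{4.2}$$
Also $\|S-S_\eta\|\le2\zeta$, where $\zeta=0$ for even $p$ and $\zeta=\eta^p$ otherwise. In particular, Lemma 2.1 shows that
$$S\in c^\alpha\qquad\text{for }1\le\alpha<\bar p.\tag{4.3}$$

**Lemma 4.1.** *The following hold on bounded sets.*

(i) *If $T$ has eigenvalues $t_j$ and orthonormal eigenvectors $v_j$, then*
$$|\psi_M-\psi_{\eta\tau}|\lesssim\eta^{\min\{\bar p,3\}}+\tau\sum_{t_j\le\tau}\omega(v_j)^2.$$

(ii) *Suppose that $\|D^kA_\eta\|\lesssim\tau^{p/2}\eta^{-k}$ for all $k\ge1$ on a ball in an affine space of pairs, with derivatives taken in that space. Then $\|D^k\psi_{\eta\tau}\|\lesssim\eta^{-k}$ there.*

*Proof.* (i) Put $E=f_\tau(S_\eta)-T$ and $\omega_j=\omega(v_j)$. By (2.1) and (4.2), $\|Ev_j\|\lesssim\varepsilon_j$, where $\varepsilon_j=\tau$ if $t_j\le\tau$, and $\varepsilon_j=\zeta t_j^{1-p}\le\tau$ otherwise. Symmetry gives $|v_i^TEv_j|\lesssim(\varepsilon_i\varepsilon_j)^{1/2}$. Hence
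$$\|\phi^NE\phi^N\|+\|E\phi^N\|^2\lesssim\sum_j\varepsilon_j\omega_j^2.\tag{4.4}$$
Expand $\operatorname{tr}(\phi+E)^M-\operatorname{tr}\phi^M$ into traces of products. A product with at least $3N$ factors $E$ is $O(\tau^{3N})=O(\eta^3)$. Every other product, read cyclically, has at least $2N$ consecutive factors $\phi$, because $M\ge3N(2N+1)$. After a cyclic shift, it begins with $\phi^NE$ and ends with $E\phi^{N'}$ for some $N'\ge N$; the two factors $E$ may be the same one. So its trace is bounded by (4.4).

Finally, for $t_j>\tau\ge\eta$, (3.2) gives $\varepsilon_j\omega_j^2\lesssim\zeta t_j^{1-p+\min\{2,p\}}\lesssim\zeta+\eta^3$.

(ii) We use a symmetric dilation, as Sun and Sun [12] did for the FB function. Put $g(\xi)=f_\tau(\xi^2)$. Then $f_\tau(S_\eta)$ is the upper left block of
$$g\begin{pmatrix}0&A_\eta\\A_\eta^T&0\end{pmatrix}.$$
On bounded intervals, $|g^{(k)}|\lesssim\tau^{-kp/2}$. The assertion follows from (F1) and the chain and product rules. □

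**Theorem 4.2.** *On every $\mathcal S^m$, $\psi_M\in c^\alpha$ for $1\le\alpha<\min\{\bar p,6/p\}$.*

*Proof.* Take $\tau=\eta^{\min\{1,2/p\}}$. By (4.2), Lemma 4.1(ii) applies. By (3.2), the last term in Lemma 4.1(i) is $O(\eta^{6/p})$ for $p\ge2$, and $O(\eta^{1+p})$ for $p<2$. Apply Lemma 2.1. □

**Theorem 4.3.** *For the second-order cone, $\psi_M\in c^\alpha$ for $1\le\alpha<\min\{\bar p,2+2/p\}$.*

*Proof.* By Theorem 4.2, we may assume $p>2$. We work near a nonzero pair. By Lemmas 2.1 and 4.1, it suffices to choose $\tau$ on each ball of radius $\eta$ so that Lemma 4.1(ii) applies and $\omega(v)\lesssim\eta$ whenever $t\le\tau$.

**Part I** Suppose that $S\succ0$ at the given pair, or that two of the matrices $\theta_iB_i$ are nonzero. Then $\tau=\eta^{2/p}$ works, by (4.2) and Lemma 3.1. This covers every nonzero pair when $\theta<1$.

**Part II** Up to exchanging $X$ and $Y$, the remaining case is $\theta=1$, $Y=0$, with $X$ singular and nonzero. Near this pair, a smoothly varying rotation of $\mathbb R^{n-1}$ and a smoothly varying scaling bring $X$ to the form $\pm P+\xi(I-P)$, where $P$ is a fixed projection. It therefore suffices to work in the small variables $(\xi,Y)$, with the norm $|\xi|+\|Y\|$.

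On the ball of radius $\eta$ about $(\xi_0,Y_0)$, put $b=|\xi_0|+\|Y_0\|+\eta\le1$, and define $\tau$ by $\tau^{p/2}=b^{p/2-1}\eta$. Then $\eta\le\tau\le\eta^{2/p}$, and Lemma 4.1(ii) applies by (4.2).

Suppose that $t\le\tau$ at a point of the ball. If $\eta/b\ge2^{-p}$, then $\omega(v)\lesssim\tau\lesssim\eta$. Otherwise, $S\succeq|\xi|^pI$ gives $|\xi|\le\tau\le b/4$, so $\|Y\|\ge b-2\eta-|\xi|\ge b/4$. Lemma 3.1 then gives $\omega(v)\lesssim\tau^{p/2}b^{1-p/2}=\eta$. □

**Theorem 4.4.** *On $\mathcal S^3$, $\psi_M\in C^1$ when $\theta<1$ and $p<9$.*

*Proof.* By Theorem 4.2, we may assume $p\ge6$. We work on a compact neighborhood that excludes the origin, where Lemma 3.2 applies after scaling. Put $f(r)=r^{1/p}$. On the dense open set $\Omega=\{S\succ0\}$,
$$\dot\psi_M=M\operatorname{tr}\big(\phi^{M-1}(Df(S)[\dot S]-\dot Z)\big).\tag{4.5}$$
Let $G_\tau$ be the right-hand side with $Df_\tau$ in place of $Df$. It is continuous everywhere. The function $f-f_\tau$ is bounded by $\tau$ and vanishes on $[\tau^p,\infty)$. Together with (4.2), this gives
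$$|(f-f_\tau)^{[1]}(t_i^p,t_j^p)|\lesssim t_i^{1-p}\min\{1,\tau/t_i\}\qquad(i\le j).$$
Consequently, on $\Omega$,
$$|\dot\psi_M-G_\tau|\lesssim\sum_{i\le j}\min\{1,\tau/t_i\}\,q_{ij},\qquad q_{ij}:=t_i^{1-p}\omega(v_i)\omega(v_j)|v_i^T\dot Sv_j|.$$
By (3.3) and Lemma 3.2,
$$q_{1j}\lesssim1\asymp t_1,\qquad q_{2j}\lesssim t_2^{1+p/2},\qquad q_{33}\lesssim t_3^{(6+s-p)/2}.$$
The last exponent is positive because $p<9$. Hence $|\dot\psi_M-G_\tau|\lesssim\tau^c$ for some $c>0$, and $\nabla\psi_M$ extends continuously from $\Omega$.

The complement of $\Omega$ lies in $\{\det X=0\}$, which a generic segment meets in finitely many points. Integrating along such segments and passing to the limit shows that the extension is the gradient of $\psi_M$. □

## 5 Limits of Smoothness for Arbitrary Outer Functions

In this section, $h$ is any outer function such that $\psi=h\circ\phi\in c^\alpha$, where $\alpha\ge1$. This property passes to corner blocks of $\mathcal S^m$, and from $\mathcal K^n$ to $\mathcal K^3\cong\mathcal S^2_+$. It also passes from $h$ to $h(r\,\cdot)$ for $r>0$; we call this *scaling*.

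The map $a\mapsto\varphi(a,a)=(2\theta+2^p(1-\theta))^{1/p}|a|-2a$ is a piecewise linear bijection of $\mathbb R$. Let $\iota$ be its inverse. Then
$$h(W)=\psi(\iota(W),\iota(W)),\tag{5.1}$$
so $h$ is continuous. Averaging $h(QWQ^T)$ over the orthogonal group preserves all our assumptions. We may thus assume that $h(W)=\chi(w_1,\dots,w_m)$, where $\chi$ is a symmetric function of the eigenvalues of $W$.

We have $\chi(\varphi(1,b_1),\dots,\varphi(1,b_m))=\psi(I,\operatorname{diag}b)$, $\varphi(1,0)=0$ and $\partial_b\varphi(1,0)=-\theta\ne0$. So $\chi$ is $C^1$ near $0$, and by scaling it is $C^1$ everywhere. We write $\chi_i$ for its partial derivatives. Each contradiction below comes from showing that $\chi$ is constant on a ray from the origin, which is impossible for an outer function.

**Lemma 5.1.** *We have $\alpha<\bar p$.*

*Proof.* Suppose that $p$ is not even and $\psi\in c^p$. Take $m=1$. By (5.1), $h$ is $c^p$ on $(0,\infty)$. As $b\to0$,
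$$\varphi(-1,b)=\varphi_0(b)+(\theta/p)|b|^p+o(|b|^p),$$
where $\varphi_0$ is analytic and $\varphi_0(0)=2$. Expanding $\psi(-1,b)-h(\varphi_0(b))$ shows that $h'(2)|b|^p$ is a polynomial up to $o(|b|^p)$. Hence $h'(2)=0$. By scaling, $h$ is constant on $[0,\infty)$, a contradiction. □

From now on, $p\ge2$. Fix $a,b<0$ with $\varphi(a,b)=1$, and put $t_0=1+a+b>0$. With $u(\vartheta)=(\cos\vartheta,\sin\vartheta)^T$, define the curve of pairs
$$\Gamma(\epsilon)=\big(a\,u(b\epsilon)u(b\epsilon)^T,\ b\,u(-a\epsilon)u(-a\epsilon)^T\big).$$

**Lemma 5.2.** *There are constants $\kappa>0$, $\beta$ and $c$, with $\beta=0$ if and only if $a=b$, such that the following hold at $\Gamma(\epsilon)$ as $\epsilon\downarrow0$.*

(i) *$Z$ has eigenvalues $a+b+O(\epsilon^2)$ and $O(\epsilon^2)$. The first has an eigenvector $u(O(\epsilon^3))$.*

(ii) *The smaller eigenvalue $t$ of $T$ satisfies $t^p=\kappa\epsilon^2+O(\epsilon^4)$. The larger has an eigenvector $u(\beta\epsilon+O(\epsilon^3))$.*

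(iii) *The eigenvalues of $\phi$ are*
$$\lambda=1+c\epsilon^2+(a+b)^2\beta^2\epsilon^2t+O(\epsilon^2t^2),\qquad\mu=t+O(\epsilon^2).$$
*The first has an eigenvector $u(t_0\beta\epsilon+o(\epsilon))$.*

*Proof.* We have $Z_{12}=O(\epsilon^3)$ and $Z_{22}=O(\epsilon^2)$, which gives (i). For a constant $c_1$, it follows that
$$S=\begin{pmatrix}t_0^p+c_1\epsilon^2+O(\epsilon^4)&t_0^p\beta\epsilon+O(\epsilon^3)\\t_0^p\beta\epsilon+O(\epsilon^3)&(\kappa+t_0^p\beta^2)\epsilon^2+O(\epsilon^4)\end{pmatrix},$$
where
$$\beta=\theta t_0^{-p}(|a|^pb-|b|^pa),\qquad\kappa=\theta(|a|^pb^2+|b|^pa^2)-t_0^p\beta^2.$$
Since $t_0^p\ge\theta(|a|^p+|b|^p)$ and $b\ne-a$, the Cauchy–Schwarz inequality gives $\kappa>0$. This proves (ii). In the eigenbasis of $S$,
$$\phi_{11}=1+c_2\epsilon^2+O(\epsilon^4),\qquad\phi_{12}=(a+b)\beta\epsilon+O(\epsilon^3),\qquad\phi_{22}=t+O(\epsilon^2).$$
The larger eigenvalue satisfies $\lambda=\phi_{11}+\phi_{12}^2/(\lambda-\phi_{22})$, and in this basis it has the eigenvector $(1,\phi_{12}/(\lambda-\phi_{22}))$. Since $\epsilon^2\lesssim t^2$, (iii) follows. □

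For $m\ge2$, let $G(r,D,\epsilon)=\psi(r\Gamma(\epsilon)\oplus(D,D))$, where $D$ is diagonal of order $m-2$. This function is $c^\alpha$ and even in $\epsilon$. Given $w=(w_1,\dots,w_{m-1})$ with $w_1>0$, take $D=\operatorname{diag}(\iota(w_2),\dots,\iota(w_{m-1}))$, and expand $G(w_1/\lambda,D,\epsilon)$ about $(w_1,D,0)$. For $\alpha\le3$, we obtain
$$\chi(w,w_1\mu/\lambda)=\chi(w,0)+w_1\chi_1(w,0)(\lambda^{-1}-1)+q(w)\epsilon^2+o(\epsilon^\alpha),\tag{5.2}$$
locally uniformly in $w$. Here $\chi_1(w,0)=G_r(w_1,D,0)$. Also $q=0$ if $\alpha<2$, and $q=\frac12G_{\epsilon\epsilon}(w_1,D,0)$ otherwise. By Lemma 5.2,
$$\mu/\lambda=t+O(t^p),\qquad\kappa\epsilon^2=(\mu/\lambda)^p+O(t^{2p-1}).\tag{5.3}$$

**Theorem 5.3.** *If $m\ge2$ and $p\ge2$, then $\alpha<2+2/p$.*

*Proof.* Suppose that $m=2$ and $\alpha=2+2/p$. If $p>2$, then (5.2) and (5.3) give, for a constant $c'$ and $\xi\downarrow0$,
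$$\chi(1,\xi)=\chi(1,0)+c'\xi^p-\frac{(a+b)^2\beta^2}{\kappa}\chi_1(1,0)\,\xi^{p+1}+o(\xi^{p+1}).$$
The coefficients of this expansion cannot depend on $(a,b)$. Comparing $a=b$ with $a\ne b$ gives $\chi_1(1,0)=0$.

If $p=2$, then $\psi(\operatorname{diag}(a,\xi),\operatorname{diag}(b,0))=\chi(1,|\xi|-\xi)$ is $C^3$ in $\xi$ and constant for $\xi\ge0$. Hence $\chi(1,\xi)=\chi(1,0)+o(\xi^3)$ as $\xi\downarrow0$. For $a\ne b$, the coefficient of $\epsilon^3$ in (5.2) again gives $\chi_1(1,0)=0$.

By scaling, $\chi(r,0)$ is constant for $r\ge0$, a contradiction. □

If $p>2$ and $\alpha<2+2/p$, then (5.2) and (5.3) also give
$$\chi(w,\xi)=\chi(w,0)+C(w)\xi^p+o(\xi^{\alpha p/2})\qquad(\xi\downarrow0),\tag{5.4}$$
locally uniformly on $\{w_1>0\}$. Here $C=0$ if $\alpha<2$. If $\alpha\ge2$, then $C$ has local modulus of continuity $o(r^{\alpha-2})$.

The next lemma gives an obstruction that needs at least three dimensions. Let $e_i$ be the coordinate vectors, and let $E_{ij}=e_ie_j^T+e_je_i^T$.

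**Lemma 5.4.** *Let $m\ge3$, $p>2$ and $\alpha=\max\{1,6/p\}$. Let $(X,Y)$ depend affinely on $(\delta,\epsilon)$, and let $t$ be the least eigenvalue of $T$. Assume the following.*

(a) *At $(0,0)$, both $S$ and $W_*:=\phi$ have kernel $\mathbb Re_m$, and $W_*e_2=w_*e_2$ with $w_*>0$.*

(b) *$Ze_m=c_0\delta e_2$ for a constant $c_0\ne0$.*

(c) *For small $\delta,\epsilon\ge0$, we have $\epsilon^2\lesssim t^p\le S_{mm}\lesssim\delta^p+\epsilon^2$.*

*Then, at the spectrum of $W_*$, the derivative of $\chi$ with respect to the eigenvalue $w_*$ is zero.*

*Proof.* **Step 1** We isolate the smooth terms. Near $(0,0)$, the eigenvalue $t$ is simple. Let $v$ be its unit eigenvector near $e_m$, and put $\Phi=\phi-tvv^T$. Both $t^p$ and $T-tvv^T$ are locally $C^\infty$ functions of $S$. By Lemma 5.1 and (4.3), $t^p$ and $\Phi$ are $c^\alpha$.

For $W$ near $W_*$, let $w(W)$ list in decreasing order the $m-1$ eigenvalues that stay away from $0$. Let $\Pi(W)$ be their spectral projection, and define $H(W)=\chi(w(W),0)$. Then $H(W)=\psi(\tilde\iota(W),\tilde\iota(W))$, where $\tilde\iota\in C^\infty$ vanishes near $0$ and equals $\iota$ near the other eigenvalues of $W_*$. So $H\in c^\alpha$.

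The function $H$ is orthogonally invariant and does not depend on the small eigenvalue. Hence $\nabla H=\Pi(\nabla H)\Pi$. We must show that
$$K:=(c_0/w_*)^2\,e_2^T\nabla H(W_*)e_2$$
is zero.

**Step 2** We find the singular term. Put $\eta=\delta^{p/2}$ and $\epsilon=s\eta$, where $s\ge1$ is fixed and $\delta\downarrow0$. By (c) and the spectral gap of $S$, we have $t\asymp\delta$ and $v=e_m+O(\eta)$. Thus $Zv=c_0\delta e_2+o(\delta)$ and $v^TZv=O(\delta^2)$.

For $0\le r\le t$, put $W_r=\Phi+rvv^T$. Since $(W_r-rI)v=-Zv$,
$$\Pi(W_r)v=-(c_0/w_*)\delta e_2+o(\delta)\tag{5.5}$$
uniformly in $r$. Integrating $v^T\nabla H(W_r)v$ over $[0,t]$ gives
$$H(\phi)=H(\Phi)+K\delta^2t+o(\delta^3).$$
By (5.5) and $v^T\phi v=t+O(\delta^2)$, the small eigenvalue of $\phi$ is $\xi=t+O(\delta^2)>0$. Hence $\xi^p=t^p+o(\delta^3)$.

The entries of $w(W_r)$ are nondecreasing in $r$, and their sum has derivative $\|\Pi(W_r)v\|^2$. Therefore $w(\phi)=w(\Phi(\delta,0))+O(\eta+\delta^3)$. Put $C_\delta=C(w(\Phi(\delta,0)))$. If $\alpha\ge2$, then $\delta^3=\eta^\alpha$, and $C(w(\phi))=C_\delta+o(\eta^{\alpha-2})$. If $\alpha<2$, then $C=0$. In both cases, (5.4) yields
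$$K\delta^2t=\psi-H(\Phi)-C_\delta t^p+o(\delta^3).\tag{5.6}$$

**Step 3** Expand the three $c^\alpha$ functions on the right of (5.6) in $\epsilon$ about $(\delta,0)$. The remainders are $o(\eta^\alpha)=o(\delta^3)$. If $K\ne0$, we obtain polynomials $Q_\delta$ of degree at most two such that $t/\delta=Q_\delta(s)+o(1)$ for each $s\ge1$.

These polynomials are bounded at $s=1,2,3$, so a subsequence converges to a polynomial $Q$. By (c), $Q(s)\asymp s^{2/p}$ on $[1,\infty)$. This is impossible because $0<2/p<1$. □

**Theorem 5.5.** *Let $p>2$, and suppose that $m=3$ and $\theta=1$, or that $m\ge4$. Then $\alpha<6/p$. In particular, $p<6$.*

*Proof.* Otherwise, we may take $\alpha=\max\{1,6/p\}$.

**Part I** Let $m=3$ and $\theta=1$. With $a=\iota(1)$, take
$$X=ae_1e_1^T+\epsilon E_{13}+\delta E_{23},\qquad Y=ae_1e_1^T-\epsilon E_{13}-\tfrac12e_2e_2^T.$$
Conditions (a) and (b) hold, with $W_*=\operatorname{diag}(1,1,0)$. The matrices $X$ and $Y$ have eigenvalues near $a$, with eigenvectors $e_1\pm(\epsilon/a)e_3+o(\epsilon)$. Also $Ye_2=-\frac12e_2$, and all other eigenvalues are $O(\delta+\epsilon)$. This gives the upper bound in (c). The three eigenvectors just listed have determinant of order $\epsilon$, which gives the lower bound.

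Lemma 5.4 shows that $\chi_2(1,1,0)=0$. By symmetry and scaling, $\chi(r,r,0)$ is constant for $r\ge0$, a contradiction.

**Part II** Let $m=4$, with any $\theta$. Fix a small $d>0$. Put $D_1=\operatorname{diag}(1,-1,1,-1)$ and $D_2=\operatorname{diag}(1,-1,-1,1)$, and take
$$X=E_{12}+dE_{13}-d\delta E_{24}+(\delta+\epsilon)E_{34},\qquad Y=D_1XD_1.$$
Then $Z=2dE_{13}-2d\delta E_{24}$, so (b) holds. Conjugation by $D_1$ exchanges $X$ and $Y$, while conjugation by $D_2$ changes both signs. Thus $S$ commutes with $D_1$ and $D_2$, and is diagonal. On its invariant plane $\operatorname{span}(e_1,e_4)$, the matrix $X^2$ equals
$$\begin{pmatrix}1+d^2&d\epsilon\\d\epsilon&d^2\delta^2+(\delta+\epsilon)^2\end{pmatrix}.$$
Hence $\epsilon^2\lesssim(|X|^p)_{44}\lesssim\delta^p+\epsilon^2$. Since $t^p=S_{44}=2\theta(|X|^p)_{44}+(1-\theta)(2d\delta)^p$, (c) holds.

At $(0,0)$, we have $W_*=\operatorname{diag}(t_1,t_2,t_3,0)-2dE_{13}$, where $t_i=S_{ii}^{1/p}$. As $d\downarrow0$, both $t_1$ and $t_2$ tend to $r_0=(2\theta)^{1/p}$, and $t_3\asymp d^{2/p}$. So $t_1t_3>4d^2$ for small $d$, and (a) holds.

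Apply Lemma 5.4 and let $d\downarrow0$. Since $\chi\in C^1$, we get $\chi_2(r_0,r_0,0,0)=0$. Symmetry and scaling give a contradiction as before. □

**Remark 5.6.** At $\delta=\epsilon=0$, the leading blocks of order three in Part II form a singular pencil without a common kernel. The $\delta$-perturbations of $X$, $Y$ and $Z$ couple $e_4$ to their respective kernels. This is why the term $|Z|^p$ does not help. In order three with $\theta<1$, we need an example in which two eigenvalues of $T$ vanish at different rates.

**Theorem 5.7.** *If $m=3$ and $\theta<1$, then $p<9$.*

*Proof.* Suppose that $p\ge9$, and take $\alpha=1$.

**Step 1** We construct a short segment of pairs. Write $\Gamma(\epsilon)=(X_0,Y_0)$, and let $S_0,T_0,\phi_0$ be the associated matrices. Let $t$ be as in Lemma 5.2. Put $u_X=u(b\epsilon)$ and $u_Y=u(-a\epsilon)$, and let $u_Z$ be the eigenvector in Lemma 5.2(i). We identify $\mathbb R^2$ with $e_3^\perp$.

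Let $z=\epsilon^2u_Z^\perp$, where $u_Z^\perp=e_2+O(\epsilon^3)$ is the unit normal of $u_Z$ in $\mathbb R^2$. Since $u_Z$ lies between $u_X$ and $u_Y$, we can write $z=x+y$, with $x\perp u_X$, $y\perp u_Y$ and $x,y=O(\epsilon^2)$. For $0\le s\le L$, with $L$ fixed below, put $\zeta=s\epsilon^{p-1}$ and
$$X=\begin{pmatrix}X_0&x\\x^T&0\end{pmatrix}+\zeta E_{23},\qquad Y=\begin{pmatrix}Y_0&y\\y^T&0\end{pmatrix}-\zeta E_{23}.$$
This segment has length $O(\epsilon^8)$ and tends to $(ae_1e_1^T,be_1e_1^T)$. At the limit, the derivative of $\psi$ in the direction $(E_{23},-E_{23})$ is zero, by invariance under $e_3\mapsto-e_3$. Since $\psi\in C^1$, for any $\rho=\rho(\epsilon)\to1$,
$$\psi(\rho X,\rho Y)\text{ varies by }o(\epsilon^8)\text{ along the segment.}\tag{5.7}$$

**Step 2** We compute $\phi$ on the segment. We have
$$Xu_X=au_X+\zeta\sin(b\epsilon)e_3,\qquad Yu_Y=bu_Y+\zeta\sin(a\epsilon)e_3,$$
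and $Xe_3,Ye_3=O(\epsilon^2)$. Up to errors $O(\epsilon^{p+2})$, the matrices $X$ and $Y$ therefore have eigenvalues $a$ and $b$, with unit eigenvectors
$$\tilde u_X=u_X+(b/a)s\epsilon^pe_3,\qquad\tilde u_Y=u_Y+(a/b)s\epsilon^pe_3.$$
The vector $u_Z$ is an exact eigenvector of $Z$, with the same eigenvalue as for $X_0+Y_0$. All other eigenvalues of $X,Y,Z$ are $O(\epsilon^2)$.

Let $v_1,v_2$ be unit eigenvectors of $T_0$, with $v_2$ belonging to $t$. Since $v_2^Tu_X$ and $v_2^Tu_Y$ are $O(\epsilon)$,
$$\|(S-(S_0\oplus0))v_1\|=O(\epsilon^p),\qquad\|(S-(S_0\oplus0))v_2\|=O(\epsilon^{p+1}).$$
By (2.1), $T=(T_0\oplus T_{33})+O(\epsilon^p+\epsilon^{p-1}t)$. Hence
$$\phi(X,Y)=W(T_{33})+o(\epsilon^8),\qquad W(r):=\begin{pmatrix}\phi_0&-z\\-z^T&r\end{pmatrix}.\tag{5.8}$$

At $s=0$, we have $T_{33}\le S_{33}^{1/p}\le K\epsilon^2$ for a constant $K>0$. At $s=L$,
$$\det(u_Z,\tilde u_X,\tilde u_Y)=(a+b)L\epsilon^{p+1}(1+o(1)).$$
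The two largest singular values of this matrix are $O(1)$ and $O(\epsilon)$. So the least is at least $cL\epsilon^p$ for small $\epsilon$, with $c>0$ independent of $L$. All three weights are positive, so $T_{33}\ge\lambda_{\min}(T)\ge c'L^{2/p}\epsilon^2$, with $c'>0$ also independent of $L$.

Choose $L$ with $c'L^{2/p}\ge2K$. Then $T_{33}$ takes both values $r_1=K\epsilon^2$ and $r_2=2K\epsilon^2$ on the segment. Since $h$ is locally Lipschitz, (5.7) and (5.8) give
$$h(\rho W(r_2))-h(\rho W(r_1))=o(\epsilon^8).\tag{5.9}$$

**Step 3** We follow the eigenvalues of $W(r)$ for $r_1\le r\le r_2$. They are
$$w_1=1+O(\epsilon^2),\qquad w_2=t+O(\epsilon^2),\qquad w_3=r+O(\epsilon^4/t)\asymp\epsilon^2.$$
If $q_i$ are corresponding unit eigenvectors, the last row of the eigenvalue equation gives
$$w_i'(r)=(q_i^Te_3)^2=\frac{(q_i^Tz)^2}{(w_i-r)^2}\qquad(i=1,2).$$
By Lemma 5.2(iii), we may take $q_1=e_1+t_0\beta\epsilon e_2+o(\epsilon)$ and $q_2=e_2+o(1)$. Therefore
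$$w_1(r_2)-w_1(r_1)=K\epsilon^8(t_0^2\beta^2+o(1)),\qquad w_2(r_2)-w_2(r_1)=K\epsilon^6t^{-2}(1+o(1)).$$
Take $\rho=1/w_1(r_2)$, and put $\xi=\rho w_2(r_2)$ and $\xi'=\rho w_2(r_1)$. Since $t^p\sim\kappa\epsilon^2$, we have $0<\xi'<\xi$ and
$$\xi-\xi'\asymp\xi^{3p-2},\qquad\xi^{p+3}-\xi'^{\,p+3}=(p+3)\kappa K\epsilon^8(1+o(1)).\tag{5.10}$$
By (5.4), replacing $w_3$ by $0$ in (5.9) costs only $o(\epsilon^p)$. Applying the mean value theorem to the first variable of $\chi$, we obtain
$$\chi(1,\xi,0)-\chi(1,\xi',0)=(\Lambda+o(1))(\xi^{p+3}-\xi'^{\,p+3}),\tag{5.11}$$
where
$$\Lambda:=-\frac{t_0^2\beta^2}{(p+3)\kappa}\,\chi_1(1,0,0).$$

**Step 4** The number $\xi$ depends continuously on $\epsilon$, and $\xi\sim t$. So every small $\xi>0$ occurs, and we can iterate the passage from $\xi$ to $\xi'$. By (5.10), the resulting sequence decreases to $0$. Summing (5.11) gives
$$\lim_{\xi\downarrow0}\frac{\chi(1,\xi,0)-\chi(1,0,0)}{\xi^{p+3}}=\Lambda.$$
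The left-hand side does not depend on $(a,b)$. Comparing $a=b$ with $a\ne b$ yields $\chi_1(1,0,0)=0$. By scaling, $\chi(r,0,0)$ is constant for $r\ge0$, a contradiction. □

Theorems 4.2–4.4, Lemma 5.1 and Theorems 5.3, 5.5 and 5.7 together give the main result.

**Theorem 5.8.** *Let $\theta\in(0,1]$, $p>1$ and $\alpha\ge1$.*

(i) *On $\mathcal K^n$ with $n\ge3$, $\phi_{\theta p}$ generates a merit function of class $c^\alpha$ if and only if $\alpha<\min\{\bar p,2+2/p\}$.*

(ii) *On $\mathcal S^m_+$, where $m\ge4$, or $m=3$ and $\theta=1$, it generates one of class $c^\alpha$ if and only if $\alpha<\min\{\bar p,6/p\}$. In particular, it generates one of class $C^1$ if and only if $p<6$.*

(iii) *On $\mathcal S^3_+$ with $\theta<1$, it generates one of class $C^1$ if and only if $p<9$.*

*In each case, whenever such a merit function exists, $\psi_M$ in (4.1) is one.*

## 6 Conclusions

We determined when $\phi_{\theta p}$, with $0<\theta\le1$ and $p>1$, generates a continuously differentiable merit function on second-order and real semidefinite cones. There is no restriction on second-order cones. For matrices of order at least three, there is a finite threshold that no outer function can pass.

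We have not determined the best Hölder order on $\mathcal S^3_+$ for $\theta<1$ over the whole range $p<9$. We also made no attempt to minimize the exponent $M$. A large exponent makes $\psi_M$ very flat near solutions, so its smoothness does not by itself imply faster algorithms. Finding the least exponent that gives the best smoothness is a natural next question.

## References

[1] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[2] J.S. Chen, D. Sun and J. Sun, The $SC^1$ property of the squared norm of the SOC Fischer–Burmeister function, *Oper. Res. Lett.* 36 (2008) 385–392.

[3] J.S. Chen and P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, *Math. Program.* 104 (2005) 293–327.

[4] F. Hiai and D. Petz, *Introduction to Matrix Analysis and Applications*, Springer, Cham, 2014.

[5] S.L. Hu, Z.H. Huang and N. Lu, Smoothness of a class of generalized merit functions for the second-order cone complementarity problem, *Pac. J. Optim.* 6 (2010) 551–571.

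[6] C. Kanzow and H. Kleinmichel, A new class of semismooth Newton-type methods for nonlinear complementarity problems, *Comput. Optim. Appl.* 11 (1998) 227–251.

[7] S.G. Krantz, Lipschitz spaces, smoothness of functions, and approximation theory, *Exposition. Math.* 1 (1983) 193–260.

[8] C.A. McCarthy, $c_p$, *Israel J. Math.* 5 (1967) 249–271.

[9] S.H. Pan and J.S. Chen, A one-parametric class of merit functions for the symmetric cone complementarity problem, *J. Math. Anal. Appl.* 355 (2009) 195–215.

[10] S.H. Pan, S. Kum, Y. Lim and J.S. Chen, On the generalized Fischer–Burmeister merit function for the second-order cone complementarity problem, *Math. Comp.* 83 (2014) 1143–1171.

[11] C.K. Sim, J. Sun and D. Ralph, A note on the Lipschitz continuity of the gradient of the squared norm of the matrix-valued Fischer–Burmeister function, *Math. Program.* 107 (2006) 547–553.

[12] D. Sun and J. Sun, Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions, *Math. Program.* 103 (2005) 575–581.

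[13] H. Triebel, *Theory of Function Spaces*, Birkhäuser, Basel, 1983.

[14] P. Tseng, Merit functions for semi-definite complementarity problems, *Math. Program.* 83 (1998) 159–185.
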